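# A Converse to Ricceri's Minimax Criterion in Ordered Spaces

Claude

*Autonomous unpublished manuscript*

Ricceri showed that a strict minimax inequality for $\Phi+\lambda\Psi+h(\lambda)$, with $h$ continuous and concave, produces local non-absolute minima. Cordaro showed that linear functions $h$ suffice. We prove a converse of Ricceri's criterion for coercive submodular functionals on a uniformly convex vector lattice, with $\Phi$ a power of the norm, $\Psi$ non-increasing and sequentially weakly continuous, and a comparison condition on minima. The minimax equality holds for every linear $h$ if and only if no $\Phi+\lambda\Psi$ has a local non-absolute minimum, and if and only if all sublevel sets are path-connected.

We then consider the Dirichlet problem for $-\Delta_pu=\lambda f(u)$, $1<p<\infty$, in a bounded domain of $\mathbb R^N$, $N\ge2$, with connected $C^2$ boundary. Here $f\ge0$ is continuous, positive on $]0,+\infty[$, and $o(|t|^{p-1})$ at infinity. The equalities hold exactly when every non-zero solution is an absolute minimum. For this problem, the strict inequality is therefore necessary, as well as sufficient, for the existence of three solutions on an open interval of parameters.

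*Keywords:* Minimax inequality; Local minimum; Three critical points theorem; Submodular functional; $p$-Laplacian

*AMS Subject Classifications:* 49J35, 35J92, 35B51

## 1. INTRODUCTION

Let $E$ be a separable, uniformly convex real Banach space, let $p>1$, and put $\Phi(u)=\|u\|^p/p$. Let $\Psi:E\to\mathbb R$ be sequentially weakly continuous, with $\Psi(0)=0>\inf_E\Psi$. We always suppose that
$$J_\lambda=\Phi+\lambda\Psi$$
is coercive for every $\lambda\ge0$, and we write $M_\lambda$ for the set of its absolute minima.

Ricceri [14,15] based a multiplicity theory on the inequality
$$\sup_{\lambda\ge0}\inf_{u\in E}\big(J_\lambda(u)+h(\lambda)\big)<\inf_{u\in E}\sup_{\lambda\ge0}\big(J_\lambda(u)+h(\lambda)\big).\tag{1}$$
If (1) holds for a continuous concave $h:[0,+\infty[\to\mathbb R$, then $J_\lambda$ has a local non-absolute minimum for every $\lambda$ in some open interval. If moreover $\Phi,\Psi$ are $C^1$, $\Phi'$ has a continuous inverse on $E^*$, and $\Psi'$ is compact, then $J_\lambda$ has three critical points for every $\lambda$ in some open interval ([15], Theorem 1).

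Cordaro [3] proved that if (1) holds for some concave $h$, then it holds for a linear one. He treated other parameter intervals in [4]. Mosconi [12] passed to convex parameter sets in $\mathbb R^n$, and characterized the strict inequality through the superdifferential of $\lambda\mapsto\inf J_\lambda$.

Cordaro's theorem thus identifies the pairs $(\Phi,\Psi)$ for which Ricceri's method gives nothing, whatever $h$ is chosen. We ask whether, for these pairs, there is anything to be found. Can $J_\lambda$ still have local non-absolute minima, or further critical points?

In general it can (Remark 2), since (1) depends only on the absolute minima. We show that the order structure of scalar elliptic problems changes the answer. Suppose that $E$ is a vector lattice whose operations $\vee,\wedge$ are norm continuous, and consider the following conditions.

**(H1)** If $u\le v$, then $\Psi(u)\ge\Psi(v)$.

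**(H2)** Both $\Phi$ and $\Psi$ are submodular, that is, they satisfy $I(u\vee v)+I(u\wedge v)\le I(u)+I(v)$.

**(H3)** If $\lambda>0$, $v\in M_\lambda$, $w$ is a local minimum of $J_\lambda$, and $v\wedge w\in M_\lambda$, then $v\le w$ or $w\le v$.

Topological terms refer to the norm unless otherwise stated.

**Theorem 1** *If (H1)–(H3) hold, the six conditions below are equivalent.*

(i) *For all $\rho\in\mathbb R$,*
$$\sup_{\lambda\ge0}\inf_{u\in E}\big(J_\lambda(u)-\lambda\rho\big)=\inf_{u\in E}\sup_{\lambda\ge0}\big(J_\lambda(u)-\lambda\rho\big).$$

(ii) *The two sides of (1) are equal for all concave $h:[0,+\infty[\to\mathbb R$.*

(iii) *For all $\lambda\ge0$, every local minimum of $J_\lambda$ in the weak topology is absolute.*

(iv) *For all $\lambda\ge0$, every local minimum of $J_\lambda$ is absolute.*

(v) *For all $\lambda\ge0$, every non-empty set $\{J_\lambda\le r\}$ is path-connected.*

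(vi) *For all $\lambda\ge0$, the set $M_\lambda$ is connected.*

For the Dirichlet problem we can also control the critical points that are not minima. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with connected $C^2$ boundary. Let $f:\mathbb R\to[0,+\infty[$ be continuous, not identically zero on $[0,+\infty[$, and such that $f(t)=o(|t|^{p-1})$ as $|t|\to\infty$. Put
$$E=W^{1,p}_0(\Omega),\qquad\|u\|=\|\nabla u\|_{L^p},\qquad\Psi(u)=-\int_\Omega\int_0^{u(x)}f(t)\,dt\,dx.\tag{2}$$
The critical points of $J_\lambda$ are the weak solutions of
$$-\Delta_pu=\lambda f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{$P_\lambda$}$$

**Theorem 2** *In the setting (2), conditions (i)–(vi) are equivalent. If $f>0$ on $]0,+\infty[$, they are also equivalent to each of the following.*

(vii) *For all $\lambda>0$, every non-zero solution of $(P_\lambda)$ belongs to $M_\lambda$.*

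(viii) *For all $\lambda>0$ outside a countable set, $(P_\lambda)$ has at most one non-zero solution.*

(ix) *There is no non-empty open interval of positive $\lambda$ throughout which $(P_\lambda)$ has at least three solutions.*

So, when $f>0$ on $]0,+\infty[$, the conclusion of the three critical points theorem implies its hypothesis. Much less is enough. Suppose that, for a single $\lambda$, the problem has two non-zero solutions of different energy, or has more than one but finitely many non-zero solutions. Then (1) holds with a linear $h$, some $J_\mu$ has two absolute minima, and three solutions exist on an open interval of parameters.

The parameter $\mu$ can be located.

**Theorem 3** *In the setting (2), let $f>0$ on $]0,+\infty[$, and let $w\notin M_\lambda$ be a non-zero solution of $(P_\lambda)$. Then there is $\mu>0$, possibly equal to $\lambda$, such that $M_\mu$ is disconnected and $J_\nu$ has a local non-absolute minimum for every $\nu$ strictly between $\mu$ and $\lambda$.*

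The equivalence of (i) and (ii) is Cordaro's theorem. The implications from (iii), (v) and (ix) to (i) go back to Ricceri [13–15], and Lemma 4 below is close to Mosconi's criterion. To our knowledge, the implications from (i) to (iii)–(v) and to (vii)–(ix) are new, as is Theorem 3.

Several tools are borrowed. The monotonicity of $M_\lambda$ comes from Topkis's theory of submodular minimization [17]. Sweeping by a family of subsolutions goes back to McNabb [11] and Serrin. A related use of ordered families, to show that their own members are minimizers, appears in [16]. Lemma 5 adapts an observation of Damascelli and Sciunzi [6]. Lemma 6 is a comparison result of the kind proved in [5] for non-decreasing nonlinearities; we obtain it for continuous $f$ by the partial hodograph transform of [8].

## 2. PRELIMINARY LEMMAS

In Lemmas 1–4 we assume (H1)–(H3). The positive cone of $E$ is closed and convex, hence weakly closed. By uniform convexity, weak convergence together with convergence of the norms implies norm convergence. We put
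$$M_{[\alpha,\beta]}=\bigcup_{\alpha\le\lambda\le\beta}M_\lambda,\qquad M=\bigcup_{\lambda\ge0}M_\lambda,$$
and note that $M_0=\{0\}$.

**Lemma 1** *If $\lambda_k\to\lambda$ and $u_k\in M_{\lambda_k}$, then a subsequence of $(u_k)$ converges to a point of $M_\lambda$. In particular, $M_{[\alpha,\beta]}$ is compact.*

*Proof* From $J_{\lambda_k}(u_k)\le0$ we get $\Psi(u_k)\le0$. Hence $J_\beta(u_k)\le0$ for $\beta=\sup_k\lambda_k$, and $(u_k)$ is bounded. If $u_k\rightharpoonup u$ along a subsequence, then for every $w\in E$
$$J_\lambda(u)\le\liminf_kJ_{\lambda_k}(u_k)\le\limsup_kJ_{\lambda_k}(u_k)\le J_\lambda(w).$$
Thus $u\in M_\lambda$, and the choice $w=u$ gives $\|u_k\|\to\|u\|$. ∎

**Lemma 2** *Let $u\in M_\mu$, $w\in E$ and $\lambda\ge0$.*

(a) *If $\mu\le\lambda$, then $J_\lambda(w\vee u)\le J_\lambda(w)$. Equality implies $w\wedge u\in M_\mu$ and, if $\mu<\lambda$, also $u\le w$.*

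(b) *If $\mu\ge\lambda$, then $J_\lambda(w\wedge u)\le J_\lambda(w)$. If $\mu>\lambda$, equality implies $w\le u$.*

*Proof* We first show that
$$v,v'\in M,\quad v\le v',\quad\Psi(v)=\Psi(v')\quad\Longrightarrow\quad v=v'.\tag{3}$$
The minimality of $v$ and of $v'$ gives $\Phi(v)=\Phi(v')$. By (H1), their midpoint has the same value of $\Psi$. If $v\ne v'$, it has a smaller value of $\Phi$, which is impossible.

By (H2),
$$J_\lambda(w\vee u)-J_\lambda(w)\le\big[J_\mu(u)-J_\mu(w\wedge u)\big]+(\lambda-\mu)\big[\Psi(u)-\Psi(w\wedge u)\big],$$
$$J_\lambda(w\wedge u)-J_\lambda(w)\le\big[J_\mu(u)-J_\mu(w\vee u)\big]+(\mu-\lambda)\big[\Psi(w\vee u)-\Psi(u)\big].$$
All four brackets are non-positive, which proves the inequalities. The statements on equality follow from the vanishing of the brackets and from (3). ∎

**Corollary 1**

(a) *The set $M$ is totally ordered, and $\Psi$ is strictly decreasing on it. If $\mu<\lambda$, $u\in M_\mu$ and $v\in M_\lambda$, then $u\le v$.*

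(b) *Every non-empty closed subset of $M_{[\alpha,\beta]}$ has a least and a greatest element. Call those of $M_\lambda$ respectively $\underline u_\lambda$ and $\overline u_\lambda$. The points of $M_\mu$ tend to $\underline u_\lambda$ as $\mu\uparrow\lambda$, and to $\overline u_\lambda$ as $\mu\downarrow\lambda$.*

(c) *If $M_\lambda$ is connected for every $\lambda\in[\alpha,\beta]$, then $\Psi$ maps $M_{[\alpha,\beta]}$ homeomorphically onto $[\Psi(\overline u_\beta),\Psi(\underline u_\alpha)]$. Thus $M_{[\alpha,\beta]}$ is an increasing arc, possibly reduced to a point.*

*Proof* Let $u\in M_\mu$ and $v\in M_\lambda$, with $\mu\le\lambda$. Equality must hold in Lemma 2(a) for $w=v$. So $u\le v$ if $\mu<\lambda$. If $\mu=\lambda>0$, then $u\wedge v\in M_\lambda$, and (H3) makes $u$ and $v$ comparable. Together with (3), this proves (a).

By Lemma 1, $\Psi$ is therefore an order-reversing homeomorphism of $M_{[\alpha,\beta]}$ onto a compact subset of $\mathbb R$. This gives the first part of (b). The limits follow from (a) and Lemma 1.

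For (c), take $\rho$ in the stated interval and put $\lambda=\sup\{\mu\in[\alpha,\beta]:\Psi(\underline u_\mu)\ge\rho\}$. By (b), $\Psi(\overline u_\lambda)\le\rho\le\Psi(\underline u_\lambda)$. Hence $\rho\in\Psi(M_\lambda)$. ∎

**Lemma 3** *For every $w\in E$ there is $w^\sharp\le w$ such that*
$$\Psi(w^\sharp)=\Psi(w),\qquad\Phi(w^\sharp)\le\Phi(w),$$
*and $w\wedge u_k\to w^\sharp$ whenever $u_k\in M_{\beta_k}$ and $\beta_k\to+\infty$.*

*Proof* Put $w_k=w\wedge u_k$. Lemma 2(b), used with $\lambda=0$ and with $\lambda=\beta_k$, gives
$$\Phi(w_k)\le\Phi(w),\qquad0\le\Psi(w_k)-\Psi(w)\le\Phi(w)/\beta_k.$$
For each $v\in M$ we have $w\wedge v\le w_k$ for large $k$. As the cone is weakly closed, every weak subsequential limit of $(w_k)$ is the supremum of $\{w\wedge v:v\in M\}$. Call this supremum $w^\sharp$. Then $w_k\rightharpoonup w^\sharp$, and the assertions on $\Phi$ and $\Psi$ follow.

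Since $w_k\le w^\sharp\le w$, we also have $w_k=w^\sharp\wedge u_k$. Lemma 2(b) now gives $\Phi(w_k)\le\Phi(w^\sharp)$, so the convergence is in norm. ∎

**Lemma 4** *Conditions (i) and (vi) are equivalent.*

*Proof* The right-hand side in (i) equals $\inf\{\Phi(u):\Psi(u)\le\rho\}$.

Suppose that $M_\mu$ is disconnected. Then $\mu>0$, and there is $\rho\notin\Psi(M_\mu)$ with
$$\Psi(\overline u_\mu)<\rho<\Psi(\underline u_\mu).\tag{4}$$
Testing with $\underline u_\mu$ for $\lambda\le\mu$, and with $\overline u_\mu$ for $\lambda\ge\mu$, shows that the left-hand side in (i) is $\min J_\mu-\mu\rho$. If equality held, a minimum $u$ of $\Phi$ on $\{\Psi\le\rho\}$ would satisfy
$$\Phi(u)=\min J_\mu-\mu\rho\le\Phi(u)+\mu(\Psi(u)-\rho)\le\Phi(u).$$
This gives $u\in M_\mu$ and $\Psi(u)=\rho$, a contradiction.

Now assume (vi). The inequality $\beta\Psi(\overline u_\beta)\le J_\beta(w)$, valid for all $w$, shows that $\Psi(\overline u_\beta)\to\inf\Psi$ as $\beta\to+\infty$. By Corollary 1(c),
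$$\Psi(M)\supseteq\ ]\inf\Psi,0].\tag{5}$$
This inclusion alone implies (i). If $\rho=\Psi(u)$ with $u\in M_\mu$, then $(u,\mu)$ is a saddle point. If $\rho\ge0$, then $(0,0)$ is one. If $\rho\le\inf\Psi$, let $c$ be the left-hand side in (i); we may suppose $c<+\infty$. The sets $\{J_\lambda-\lambda\rho\le c\}$ are non-empty, weakly compact and decreasing in $\lambda$. They have a common point, so the right-hand side is at most $c$. ∎

In the remaining lemmas we work in the setting (2). Solutions are non-negative because $f\ge0$. Let $\mathbf n$ be the outer normal. For $u,w\in C_0^1(\overline\Omega)$, write $u\ll w$ if $u<w$ in $\Omega$ and $\partial_{\mathbf n}(w-u)<0$ on $\partial\Omega$. This is an open condition in $C^1_0(\overline\Omega)$.

We use the following published results.

**(A)** If $u\in E$ and $\Delta_pu\in L^\infty$, then $u\in C^{1,\sigma}(\overline\Omega)$ for some $\sigma>0$. Solutions of $(P_\lambda)$ belong to this space, with a uniform bound when $\lambda$ and $\|u\|$ are bounded [9,10]. Consequently the topologies of $E$ and $C^1(\overline\Omega)$ agree on $M_{[0,\beta]}$.

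**(B)** A non-negative $C^1$ function on a domain, whose $p$-Laplacian is bounded and non-positive, is either positive or identically zero. A non-zero such function in $C^1_0(\overline\Omega)$ satisfies $0\ll u$ [18].

**(C)** If $\Delta_pu$ is bounded, then $|\nabla u|^{p-2}\nabla u\in W^{1,2}_{\rm loc}$ ([2], Theorem 2.1).

**(D)** Let $a$ be a symmetric, uniformly elliptic, Hölder continuous matrix field on a closed ball or half-ball. Let $Z\ge0$ be $C^1$ there, with $-\operatorname{div}(a\nabla Z)\ge0$. If $Z$ and $\nabla Z$ vanish at the centre, then $Z\equiv0$. This follows from the strong maximum principle and the boundary point lemma ([1], Theorem 2.1 and Lemma 2.5).

**(E)** A local minimum of $J_\lambda$ in $C^1_0(\overline\Omega)$ is a local minimum in $E$ [7].

By *weak comparison* we mean the following fact, obtained by testing with $(u-w)^+$. If $u\le w$ on the boundary and $-\Delta_pu\le-\Delta_pw$ on $\{u>w\}$, then $u\le w$.

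**Lemma 5** *If $u$ is a non-zero solution of $(P_\lambda)$, then $G_u=\{x\in\Omega:\nabla u(x)\ne0\}$ is connected.*

*Proof* By (B), $G_u$ contains a collar of $\partial\Omega$, and this collar is connected. Any other component $C$ is relatively compact in $\Omega$, and the field $V=|\nabla u|^{p-2}\nabla u$ vanishes on $\partial C$.

Put $k=\max u$ and $\eta_\varepsilon=\min\{1,(|V|/\varepsilon-1)^+\}$. The function $(u-k)\eta_\varepsilon\chi_C$ is non-positive, has compact support in $C$, and lies in $W^{1,2}$ by (C). Since $V$ and $f(u)$ are bounded, it is an admissible test function. We obtain
$$\int_C|\nabla u|^p\eta_\varepsilon\le2k\int_{C\cap\{\varepsilon<|V|<2\varepsilon\}}|\nabla V|.$$
Letting $\varepsilon\to0$ gives $\nabla u=0$ in $C$, a contradiction. ∎

**Lemma 6** *Let $u\le w$ be distinct solutions of $(P_\mu)$ and $(P_\lambda)$ respectively, with $0\le\mu\le\lambda$. Then $\partial_{\mathbf n}(w-u)<0$ on $\partial\Omega$.*

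*Proof* By (B), we may suppose $u\ne0$.

*1st Step.* Let $x_0\in G_u\cup\partial\Omega$ be a point where $u$ and $w$ have the same value and the same gradient. We prove that $u=w$ near $x_0$.

Choose coordinates $x=(x',x_N)$ in which $\nabla u(x_0)$ is a positive multiple of $e_N$. Define $U$ and $W$ by
$$u(x',U(x',t))=t=w(x',W(x',t)).$$
They are $C^{1,\sigma}$ on a small ball centred at $(x_0',u(x_0))$, or on its half $\{t\ge0\}$ if $x_0\in\partial\Omega$. The function $Z=U-W$ is non-negative, and it vanishes with its gradient at the centre.

By (C), $u$ and $w$ are locally $W^{2,2}$ where their gradients do not vanish. Take $\psi\in C^1_c$ in the interior of the ball or half-ball, and test the equation of $u$ with $\psi(x',u(x))\,u_{x_N}$. Integrating by parts the term that contains $\partial_{x_N}|\nabla u|^p$, and using $u_{x_N}dx=dx'dt$, we find
$$\int\Big[\frac{p-1}{p}|\nabla u|^p\psi_t+|\nabla u|^{p-2}\nabla'u\cdot\nabla'\psi\Big]dx'dt=\mu\int f(t)\psi\,dx'dt.$$
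Since $\nabla u=(-\nabla'U,1)/U_t$, this reads
$$\operatorname{div}DL(\nabla U)=\mu f(t),\qquad\text{where}\quad L(q)=\frac1p(1+|q'|^2)^{p/2}q_N^{1-p}.$$
In the same way, $\operatorname{div}DL(\nabla W)=\lambda f(t)$. Hence
$$-\operatorname{div}(a\nabla Z)=(\lambda-\mu)f(t)\ge0,\qquad a=\int_0^1D^2L(\nabla W+s\nabla Z)\,ds.$$
The matrix $a$ is symmetric and Hölder continuous. At the centre it equals $\operatorname{diag}\big(q_N^{1-p}I,(p-1)q_N^{-p-1}\big)$, with $q_N=U_t>0$. After shrinking the ball, (D) gives $Z\equiv0$.

*2nd Step.* If the conclusion fails at some boundary point, the first step applies there. Hence $\{x\in G_u:u(x)=w(x)\}$ is non-empty. This set is closed in $G_u$. It is also open, by the first step, because the gradients agree at an interior contact point. By Lemma 5, $u=w$ on $G_u$.

It follows that $\nabla u=\nabla w$ on $\overline{G_u}$, so $G_u$ is open and closed in $G_w$. Lemma 5, applied to $w$, gives $G_u=G_w$. Thus $\nabla u=\nabla w$ everywhere, and $u=w$, contrary to the hypothesis. ∎

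**Corollary 2** *The setting (2) satisfies all the assumptions of Theorem 1.*

*Proof* The assumptions on $E$, the weak continuity of $\Psi$, the inequality $\inf\Psi<0$ and the coerciveness are standard. Condition (H1) follows from $f\ge0$, and (H2) holds with equality.

In (H3), the functions $v$, $w$ and $u=v\wedge w$ all solve $(P_\lambda)$. If $u\ne v$ and $u\ne w$, Lemma 6 gives $u<v$ and $u<w$ near $\partial\Omega$, which is absurd. ∎

**Lemma 7** *Let $f>0$ on $]0,+\infty[$, let $w$ be a non-zero solution of $(P_\lambda)$, let $D\Subset\Omega$ be open, and let $0\le\theta<\lambda$. Suppose that $a_s\in C^1(\overline D)$, $0\le s\le1$, depends continuously on $s$ in the uniform norm, and that*
$$-\Delta_pa_s\le\theta f(a_s)\ \text{ in }D,\qquad a_s\le w\ \text{ on }\partial D.$$
*If $a_0\le w$ in $D$, then $a_1\le w$ in $D$.*

*Proof* The function $f(w)$ has a positive minimum on $\overline D$. So there is $\varepsilon>0$ such that $\theta f(t)\le\lambda f(w(x))$ whenever $x\in\overline D$ and $w(x)\le t\le w(x)+\varepsilon$. By weak comparison, $a_s\le w+\varepsilon$ implies $a_s\le w$. The continuous function $s\mapsto\max(a_s-w)^+$ therefore takes no value in $]0,\varepsilon]$. As it starts from $0$, it vanishes identically. ∎

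**Lemma 8** *Let $f>0$ on $]0,+\infty[$, and let $u,w,\mu,\lambda$ be as in Lemma 6. Then $u\ll w$ in each of the following cases:*

(a) $\mu<\lambda$;

(b) *$\mu=\lambda$, $u\in M_\lambda$, and $M_\lambda$ is connected.*

*Proof* By Lemma 6, there is an open set $D\Subset\Omega$ with $u<w$ on $\Omega\setminus D$. Put $T_{\tau,z}v(x)=v(\tau x+z)$. Choose $r\in\,]0,1[$ so small that, for $|z|\le r$ and $1-r\le\tau\le1$,
$$\tau\overline D+z\subset\Omega,\qquad T_{\tau,z}u\le w\ \text{ on }\partial D.$$
If $v\le u$ solves $(P_\nu)$, then $T_{\tau,z}v\le w$ on $\partial D$, and $T_{\tau,z}v$ solves the equation in $D$ with parameter $\tau^p\nu$. We claim that
$$u(x+z)\le w(x)\qquad\text{for }x\in D,\ |z|\le r.\tag{6}$$

In case (a), apply Lemma 7 to $a_s=T_{1,sz}u$, with $\theta=\mu$.

In case (b), fix $z$ and $\tau\in[1-r,1[$. If $\nu<\lambda$ and $v\in M_\nu$, then $v\le u\le w$. Lemma 7, applied to $a_s=T_{1-s(1-\tau),sz}v$ with $\theta=\nu$, gives $T_{\tau,z}v\le w$ in $D$. Letting $\nu\uparrow\lambda$, we get $T_{\tau,z}\underline u_\lambda\le w$ in $D$.

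Next let $v_s$ describe the arc of $M_\lambda$ from $\underline u_\lambda$ to $u$. Lemma 7, applied to $a_s=T_{\tau,z}v_s$ with $\theta=\tau^p\lambda$, gives $T_{\tau,z}u\le w$ in $D$. Letting $\tau\uparrow1$ proves (6).

Finally, suppose that $u(x_0)=w(x_0)$ for some $x_0\in D$. By (6), $w(x_0-z)\ge w(x_0)$ for all small $z$. Then (B) makes $w$ constant near $x_0$, which contradicts $\lambda f(w)>0$. Hence $u<w$ in $\Omega$, and Lemma 6 completes the proof. ∎

## 3. PROOF OF THEOREM 1

Conditions (i) and (ii) are equivalent by Theorem 1 of [3], and (i) and (vi) are equivalent by Lemma 4. The implications (iv) ⇒ (iii) and (v) ⇒ (vi) are immediate.

We shall use two segments. Since $\Phi(w\vee0)\le\Phi(w)$ by (H2), strict convexity and (H1) show that
$$w\ne w\vee0\quad\Longrightarrow\quad J_\lambda<J_\lambda(w)\ \text{ on the open segment from }w\text{ to }w\vee0.\tag{7}$$
By Lemma 3 and (H1), $\Psi$ is constant on the segment from $w$ to $w^\sharp$. Hence
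$$w\ne w^\sharp\quad\Longrightarrow\quad J_\lambda<J_\lambda(w)\ \text{ on the open segment from }w\text{ to }w^\sharp.\tag{8}$$

**(vi) ⇒ (iv)**

Let $w$ be a local minimum of $J_\lambda$. We may suppose $\lambda>0$, since $J_0$ is convex. By (7) and (8), $w\ge0$ and $w=w^\sharp$.

*1st Step.* Let $u$ be the greatest element of $M_{[0,\lambda]}$ such that $u\le w$, and suppose $u\ne\overline u_\lambda$. By Corollary 1(c), there are points $v\ge u$ of $M_{[0,\lambda]}$, different from $u$ and arbitrarily close to it. For such $v$ we have $v\not\le w$, and $w\vee v$ is close to $w\vee u=w$.

Local minimality then forces equality in Lemma 2(a). Since $v\not\le w$, this gives $v\in M_\lambda$ and $w\wedge v\in M_\lambda$. By (H3), $w\le v$, and so $w=w\wedge v\in M_\lambda$.

It remains to treat the case $\overline u_\lambda\le w$.

*2nd Step.* As $\beta\to+\infty$, we have $w\wedge\overline u_\beta\to w^\sharp=w$. So, for some $\beta>\lambda$, equality holds in Lemma 2(b), and $w\le\overline u_\beta$. Let $u$ be the least element of $M_{[\lambda,\beta]}$ such that $w\le u$.

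If $u\notin M_\lambda$, there are points $v\le u$ of $M_{[\lambda,\beta]}\setminus M_\lambda$, different from $u$ and arbitrarily close to it. Then $w\wedge v$ is close to $w$, and equality in Lemma 2(b) gives $w\le v$. This contradicts the choice of $u$. Hence $u\in M_\lambda$, and
$$w\le u\le\overline u_\lambda\le w.$$
Thus $w\in M_\lambda$.

**(vi) ⇒ (v)**

We join any $w\in E$ to $\overline u_\lambda$ inside $\{J_\lambda\le J_\lambda(w)\}$, by four consecutive paths.

1. Follow the segment from $w$ to $w\vee0$.
2. Follow $(w\vee0)\vee v$, as $v$ runs up the arc $M_{[0,\lambda]}$. This ends at $y=w\vee\overline u_\lambda$.
3. Follow the segment from $y$ to $y^\sharp$.
4. Follow $y\wedge v$, as $v$ runs down $M$ to $\overline u_\lambda$. This ends at $\overline u_\lambda$.

The last path is obtained by concatenating the arcs from $\overline u_{\lambda+k+1}$ to $\overline u_{\lambda+k}$, for $k\ge0$. By Lemma 3, it extends continuously to its initial point $y^\sharp$. The bound on $J_\lambda$ follows, in turn, from (7), Lemma 2(a), (8) and Lemma 2(b).

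**(iii) ⇒ (vi)**

This is Ricceri's implication, and we include the short argument. Let $M_\mu$ be disconnected, and choose $\rho\notin\Psi(M_\mu)$ as in (4). For $\lambda>\mu$, let $y_\lambda$ minimize $J_\lambda$ on $\{\Psi\ge\rho\}$.

As $\lambda\downarrow\mu$, these points stay bounded. Their weak subsequential limits minimize $J_\mu$ on the same set, and so belong to $M_\mu$. Therefore $\Psi(y_\lambda)>\rho$ for $\lambda$ close to $\mu$.

The set $\{\Psi\le\rho\}\cap\{J_\lambda\le J_\lambda(y_\lambda)\}$ is weakly compact and does not contain $y_\lambda$. Outside it, $J_\lambda\ge J_\lambda(y_\lambda)$. So $y_\lambda$ is a local minimum in the weak topology. It is not absolute, because $\Psi\le\Psi(\overline u_\mu)<\rho$ on $M_\lambda$. ∎

## 4. PROOF OF THEOREMS 2 AND 3

*Proof of Theorem 3* If $M_\lambda$ is disconnected, take $\mu=\lambda$. Assume from now on that it is connected.

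*1st Step.* The inequalities $\underline u_\lambda\le w\le\overline u_\lambda$ cannot both hold. Otherwise, let $u$ be the greatest element of $M_\lambda$ below $w$. Since $u\ne w$, we have $u\ne\overline u_\lambda$, and Lemma 8(b) gives $u\ll w$. By (A), the points of the arc $M_\lambda$ just above $u$ also lie below $w$. This contradicts the choice of $u$.

*2nd Step.* Suppose $\underline u_\lambda\not\le w$. Let $u$ be the greatest element of $M_{[0,\lambda]}$ below $w$, and let $\mu$ be the largest number in $[0,\lambda]$ with $u\in M_\mu$. Then $\mu<\lambda$, and $u\ll w$ by Lemma 8(a). Hence $u$ is not a limit of strictly greater elements of $M_{[0,\lambda]}$.

For $\mu<\nu<\lambda$, the points of $M_\nu$ are strictly greater than $u$, and they tend to $\overline u_\mu$ as $\nu\downarrow\mu$. Therefore $u\ne\overline u_\mu$ and $\overline u_\mu\not\le w$. By Corollary 1(c), $M_\mu$ is disconnected. In particular, $\mu>0$.

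Fix $\nu\in\,]\mu,\lambda[$. Let $y$ be an absolute minimum of the functional obtained from $J_\nu$ on replacing $f(t)$ by $f(\min\{t,w(x)\})$. Weak comparison gives $y\le w$. So $y$ solves $(P_\nu)$ and minimizes $J_\nu$ on $\{v\le w\}$.

Since $\nu\ne\lambda$ and $f(w)>0$, we have $y\ne w$, and Lemma 8(a) gives $y\ll w$. By (E), $y$ is a local minimum of $J_\nu$. It is not absolute, because every point of $M_\nu$ lies above $\overline u_\mu$, and $\overline u_\mu\not\le w$.

*3rd Step.* Suppose $w\not\le\overline u_\lambda$. We first find $\beta>\lambda$ with $w\le\overline u_\beta$.

Take a closed ball $B\subset\Omega$, and let $\omega\in E$ solve $-\Delta_p\omega=\chi_B$. By (A) and (B), $w\le k\omega$ for some $k>0$. Choose $\beta_0>\lambda$ with $\overline u_{\beta_0}\ne0$, and put
$$c=\min_B\overline u_{\beta_0}>0,\qquad m=\min\{f(t):c\le t\le c+k\max\omega\}>0.$$
If $\beta\ge\beta_0$ and $\beta m\ge k^{p-1}$, then $\beta f(\overline u_\beta)\ge k^{p-1}\chi_B$ on $\{\overline u_\beta<k\omega\}$. Weak comparison gives $w\le k\omega\le\overline u_\beta$.

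Now let $u$ be the least element of $M_{[\lambda,\beta]}$ above $w$, and let $\mu$ be the smallest number in $[\lambda,\beta]$ with $u\in M_\mu$. Then $\mu>\lambda$, and $w\ll u$ by Lemma 8(a). So $u$ is not a limit of strictly smaller elements of $M_{[\lambda,\beta]}$. As in the second step, $u\ne\underline u_\mu$, $w\not\le\underline u_\mu$, and $M_\mu$ is disconnected.

For $\nu\in\,]\lambda,\mu[$, the truncation $f(\max\{t,w(x)\})$ yields a solution $y\ge w$ of $(P_\nu)$ that minimizes $J_\nu$ on $\{v\ge w\}$. By Lemma 8(a) and (E), $y$ is a local minimum. It is not absolute, because every point of $M_\nu$ lies below $\underline u_\mu$, and $w\not\le\underline u_\mu$. ∎

*Proof of Theorem 2* The first assertion follows from Theorem 1 and Corollary 2. Now let $f>0$ on $]0,+\infty[$.

**(vi) ⇒ (vii)** This is contained in Theorem 3.

**(vii) ⇒ (viii)** By Corollary 1(a), the intervals $]\Psi(\overline u_\lambda),\Psi(\underline u_\lambda)[$ are pairwise disjoint. Hence $M_\lambda$ is a single point for all but countably many $\lambda$.

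**(viii) ⇒ (ix)** Among three solutions, at least two are non-zero.

**(ix) ⇒ (i)** Here $\Phi$ and $\Psi$ are $C^1$, $\Phi'=-\Delta_p$ has a continuous inverse on $E^*$, and $\Psi'$ is compact. If (i) failed, Ricceri's three critical points theorem [15] would contradict (ix). ∎

**Remark 1** Theorem 1 also covers nonlinearities that depend on $x$. Let $f(x,t)\ge0$ be a Carathéodory function, bounded above by a continuous function of $t$ that is $o(|t|^{p-1})$, and suppose $\inf\Psi<0$. In the two cases below, only (H3) needs comment. We write $u=v\wedge w$.

(a) Let $p=2$ and $E=W^{1,2}_0(\Omega)$, where $\Omega$ is any bounded domain. Let $f$ be locally Lipschitz in $t$, uniformly in $x$. By the strong maximum principle, each of $v-u$ and $w-u$ is either zero or positive almost everywhere. Their minimum is zero, so one of them vanishes.

(b) Let $0<s<1$ and $1<p<\infty$, and let $\Omega$ be any bounded open set. Let $E$ consist of the functions of $W^{s,p}(\mathbb R^N)$ that vanish outside $\Omega$, with the Gagliardo norm. Put $A=\{v<w\}$ and $j(t)=|t|^{p-2}t$. Test the equations of $u$ and $v$ with $w-u$, and subtract. Since $u=v$ on $A$, we get
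$$\int_A\int_{\mathbb R^N\setminus A}(w-u)(x)\,\frac{j(v(x)-u(y))-j(v(x)-v(y))}{|x-y|^{N+sp}}\,dy\,dx=0.$$
The integrand is non-negative, and it is positive where $u(y)<v(y)$. Hence $w=u$ or $v=u$.

We do not know whether the connectedness of $\partial\Omega$ can be removed from Theorems 2 and 3 when $f$ is only continuous.

**Remark 2** None of (H1)–(H3) can be omitted from Theorem 1. In each example below, the other two conditions hold. Inclusion (5) also holds, and hence so does (i). Nevertheless, (iv) fails.

(a) *Without (H1).* On $\mathbb R$, take $\Phi(t)=t^2/2$ and $\Psi(t)=-\max\{t,-t/2\}$. For $\lambda>0$ we have $M_\lambda=\{\lambda\}$, while $-\lambda/2$ is a local minimum.

(b) *Without (H2).* On $\mathbb R^2$, take
$$\Phi(s,t)=\tfrac12s^2+\tfrac12(s+t)^2,\qquad\Psi(s,t)=-t-\tfrac32s^+.$$
For $\lambda>0$ we have $M_\lambda=\{(-\lambda,2\lambda)\}$, while $(\lambda/2,\lambda/2)$ is a local minimum.

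(c) *Without (H3).* On $\mathbb R^2$, take
$$\Phi(s,t)=\tfrac12(s^2+t^2),\qquad\Psi(s,t)=-\min\{(s-\tfrac12)^+,\tfrac12\}-\tfrac12\big(\min\{t^+,2\}\big)^2.$$
Then $M_1=\{0,1\}\times[0,2]$ and $\Psi(M_1)=[-\tfrac52,0]=\Psi(\mathbb R^2)$. For $\lambda>1$, the point $(0,2)$ is a local non-absolute minimum.
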